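# A Short Proof of Integrality for Hybrid Ground Holding with Convex Costs and Ordered Scenarios

Claude

*Autonomous unpublished manuscript*

***Abstract*— The hybrid stochastic ground-holding model assigns delays to flights bound for an airport of uncertain capacity. Suppose that demands and capacities are integers and that ground delay costs are non-decreasing and convex. Ramanujam and Balakrishnan showed that, if capacity only improves and only the start of its recovery is uncertain, then requiring integer queue lengths in the worst scenario guarantees an integer optimum. Their proof combines an order-preservation result with repeated perturbations.**

**This paper replaces that argument by one explicit rounding, verified by a count with two cases. Under the same assumptions, the proof shows that no integrality constraint is needed: the linear relaxation already has an integer optimum. A short proof is also given of their companion result for arbitrary scenario trees, in which all queue lengths are required to be integers.**

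## I. Introduction

A Ground Delay Program holds flights at their origins when their destination is expected to be congested, since waiting on the ground is cheaper than waiting in the air. The delays must be chosen before the capacity is known, which leads to stochastic integer programs. Static models fix all delays at the outset [1], [2], whereas dynamic models respond to new information [3], [4]. The hybrid model of Ramanujam and Balakrishnan [5] lies between them. All flights with the same scheduled arrival period receive their delays together, a fixed time in advance.

Such models are easier to solve when their integrality constraints can be dropped. For static models, this was justified by Ball et al. [2] for linear costs, and by Kotnyek and Richetta [6] for convex ground delay costs. Glover [7] used Monge matrices to prove integrality for a different multi-period formulation, and Estes and Ball [8] studied the strength of dynamic formulations.

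For the hybrid model with integer data and non-decreasing convex ground delay costs, two results are given in [5]. The first is that integer queue lengths suffice for an integer optimum on any scenario tree. The second, which is the main result, concerns forecasts in which only the start of the recovery is uncertain. There, only the queue lengths of the worst scenario need to be integers. One of the two parts of its proof is deferred to the thesis [9].

This paper proves both results from first principles, and removes the remaining integrality constraints from the second. The main idea is to round the cumulative numbers of landings and to rebuild the schedule from them. Rounding with one common random threshold is a known way to prove integrality [10]. The contribution here is the choice of the quantities to be rounded, which restores the scheduled order and integrality in the same step. The proof of the first result is a greedy argument of the kind introduced by Hoffman [11]. Estes [12] developed such arguments for stochastic transportation problems, including ground holding without airborne delay, and no novelty is claimed for that method.

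## II. Hybrid stochastic ground-holding model

### A. Scenario trees

Time is divided into periods $1,\dots,T$. The flights scheduled to arrive in period $i$ form *group* $i$, and the arrival period assigned to a flight is its *slot*. The slots of group $i$ are chosen at time $i-\Delta$, where $\Delta$ is the longest flight duration.

Let $Q$ be the finite set of capacity scenarios. Write $p\sim_i q$ if scenarios $p$ and $q$ cannot be distinguished when the slots of group $i$ are chosen. Each $\sim_i$ is an equivalence relation, and $\sim_{i+1}$ refines $\sim_i$.

### B. Formulation

The linear relaxation of the model of [5] is

$$
\begin{aligned}
\text{Minimize}\quad & \sum_{q\in Q}\pi_q\Big(\sum_{i=1}^{T}\sum_{j=i}^{e_i} g_{j-i}X^q_{i,j}+a\sum_{t=1}^{T}A^q_t\Big)\\
\text{subject to}\quad & \sum_{j=i}^{e_i}X^q_{i,j}=d_i && \forall i,q \qquad &(1)\\
& A^q_t\ \ge\ A^q_{t-1}+\sum_{i\le t}X^q_{i,t}-c^q_t && \forall t,q &(2)\\
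& X^p_{i,j}=X^q_{i,j} && \forall i,j,\ p\sim_i q \quad &(3)\\
& X\ge 0,\quad A\ge 0 .
\end{aligned}
$$

**Notation:**

- $\pi_q$: probability of scenario $q$.
- $d_i$: number of flights in group $i$, a non-negative integer.
- $c^q_t$: landing capacity in period $t$ of scenario $q$, a non-negative integer.
- $K$: longest permitted ground delay.
- $e_i=\min(i+K,T)$: last permitted slot, or *deadline*, of group $i$.
- $g_n$: cost of holding one flight on the ground for $n$ periods.
- $a\ge0$: cost of one period of airborne delay.
- $X^q_{i,j}$: number of flights of group $i$ given slot $j$, taken to be zero unless $i\le j\le e_i$.
- $A^q_t$: airborne queue at the end of period $t$, with $A^q_0=0$.

Throughout, ground delay costs are non-decreasing and convex:
$$0\le g_1-g_0\le g_2-g_1\le\dots\le g_K-g_{K-1}.$$
Convexity is the hypothesis called "marginally non-decreasing" in [5]. The first inequality says that delay is not rewarded, and is also used in the proofs there. No relation between $a$ and $g$ is assumed.

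A solution $(X,A)$ is *feasible* if it satisfies the constraints above, and *integer* if all entries of $X$ and $A$ are integers. There are finitely many integer choices of $X$, and each has a least feasible $A$, which is integer. A cheapest integer solution therefore exists.

### C. Integrality results

**Case 1: Arbitrary scenario trees**

*Theorem 1:* For every feasible solution $(X,A)$ with integer $A$, there is an integer feasible solution $(\hat X,A)$ of no greater cost. Hence the model has an integer optimum when all queue lengths are required to be integers.

This is Lemma 1 of [5].

**Case 2: Ordered scenario trees**

Call the tree *ordered* if the scenarios can be numbered $1,\dots,|Q|$ so that:

- **(O1)** $c^p_t\le c^q_t$ for all $t$ whenever $p\ge q$.
- **(O2)** There are integers $0\le r_1\le\dots\le r_{|Q|}\le T$ such that, for $p\ne q$, the relation $p\sim_i q$ holds exactly when $i\le\min(r_p,r_q)$.

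Thus the scenarios leave a common trunk in order, from best to worst. In scenario $q$, groups $1,\dots,r_q$ follow the decisions made on the trunk, and the later groups are scheduled with the scenario known.

The trees in Lemma 2 of [5] are ordered. In those trees, scenario $q\in\{1,\dots,T\}$ stays at the lowest capacity for $q$ periods and then follows a fixed non-decreasing recovery profile. So $c^q_t$ is a non-decreasing function of $t-q$, which gives (O1). The scenarios still indistinguishable at time $t$ are those with $q\ge t$, which gives (O2) with $r_q=\min(q+\Delta,T)$.

*Theorem 2:* On an ordered tree, for every feasible solution there is an integer feasible solution of no greater cost. Hence the model has an integer optimum whichever subset of its variables is required to be integer.

Choosing the queue lengths of the worst scenario as the subset gives Lemma 2 of [5]. Choosing the empty subset shows that the linear relaxation has an integer optimum. Both theorems are proved in full in the appendix.

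## III. Example and comparison

A small instance illustrates the rounding behind Theorem 2. Let $T=3$, $K=2$, $d=(1,1,0)$, $(g_0,g_1,g_2)=(0,1,3)$ and $a=3$. There are two scenarios, with $c^1=(1,1,1)$, $c^2=(0,1,1)$, $r_1=1$ and $r_2=3$.

Split the first flight equally between slots 1 and 3, and give the second flight slot 2. This solution is fractional and out of scheduled order. Its queues are $(0,0,0)$ and $(\tfrac12,\tfrac12,0)$, and its costs in the two scenarios are $1.5$ and $4.5$.

The cumulative landings of the groups decided on the trunk are $(\tfrac12,\tfrac12,1)$ in scenario 1 and $(0,1,2)$ in scenario 2. Their pointwise maximum is $(\tfrac12,1,2)$. Rounding it down or up gives the cumulative number of slots issued on the trunk.

| Rounded curve | Slots in scenario 1 | Cost | Slots in scenario 2 | Cost |
|---|---|---|---|---|
| $(0,1,2)$ | 2, 3 | 2 | 2, 3 | 2 |
| $(1,1,2)$ | 1, 2 | 0 | 1, 3 | 4 |

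The mean costs are $1$ and $3$, so neither scenario is worse off on average.

The proof in [5] takes a longer route. It first needs an optimum that keeps the scheduled order in the worst scenario. That step is deferred to [9], whose argument has not been examined here. It then removes fractional values by repeated perturbations, each analyzed for three types of scenario. Finally, it appeals to the integrality of a deterministic subproblem on each branch.

The present proof starts from any feasible solution and rounds it once. It needs no preliminary order-preservation result and no outside integrality theorem. Order preservation follows as a by-product, since the construction issues the slots on the trunk in scheduled order.

## IV. Conclusions

With integer data, non-decreasing convex ground delay costs and an ordered scenario tree, the linear relaxation of the hybrid ground-holding model has an integer optimum. The $O(T)$ integrality constraints retained in [5] for such forecasts therefore do not affect the optimal value. For arbitrary trees, the result proved here still requires integer queue lengths, and no claim is made about the linear relaxation.

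## Appendix: Proofs

The scenario superscript is dropped when the scenario is fixed, and $x^+=\max(x,0)$. For a feasible solution and $0\le i,t\le T$, put
$$
D_i=\sum_{h\le i}d_h,\qquad Y_{i,t}=\sum_{h\le i}\sum_{j\le t}X_{h,j},\qquad U_{i,t}=Y_{i,t}-A_t,\qquad W_{i,t}=D_i-U_{i,t}.
$$
The *backlog* $W_{i,t}$ counts the flights in the airborne queue at the end of period $t$, together with the flights of groups $\le i$ whose slots are later than $t$. Hats denote the same quantities for a new solution. By (2) and $X\ge0$,
$$U_{i,t}\le U_{i,t-1}+c_t\qquad(t\ge1).\tag{4}$$

Let $k_t\le t$ be the number of groups with deadline at most $t$. These are groups $1,\dots,k_t$, so $W_{i,t}=A_t$ for $0\le i\le k_t$. Set $W_{i,t}=A_t$ for negative $i$ as well.

**Cost identity.** Let $w_0,\dots,w_K$ be the successive differences of the sequence
$$0,\ \ g_1-g_0,\ \ \dots,\ \ g_K-g_{K-1},\ \ a.$$
Then $w_m\ge0$ for $m<K$, the sum of all the $w_m$ is $a$, and $g_n=g_0+\sum_m w_m(n-m)^+$ for $0\le n\le K$. A unit of $X_{i,j}$ is counted in $W_{t-m,t}-A_t$ exactly when $i+m\le t<j$, that is, for $(j-i-m)^+$ values of $t$. The cost in each scenario is therefore
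$$g_0D_T+\sum_{t=1}^{T}\sum_{m=0}^{K}w_mW_{t-m,t}.\tag{5}$$

**Theorem 1.** *For every feasible solution $(X,A)$ with integer $A$, there is an integer feasible solution $(\hat X,A)$ of no greater cost.*

*Proof:* Define the integers
$$u^q_{i,t}=\min_{p\sim_i q}\big(c^p_t+A^p_t-A^p_{t-1}\big).$$
They are constant on the classes of $\sim_i$ and non-decreasing in $i$. By (3) and (4), $0\le Y_{i,t}-Y_{i,t-1}\le u_{i,t}$. For $i=1,\dots,T$, and within each group for $t=i,\dots,T$, set
$$\hat X_{i,t}=\min\Big\{d_i-\sum_{j<t}\hat X_{i,j},\ \ u_{i,t}-\sum_{h<i}\hat X_{h,t}\Big\}.$$
By induction, these are non-negative integers satisfying (3). The total assigned to slot $t$ is at most $u_{t,t}$, so $(\hat X,A)$ satisfies (2).

In cumulative form, the definition reads
$$\hat Y_{i,t}=\min\{\hat Y_{i-1,t}+d_i,\ \hat Y_{i,t-1}+u_{i,t}\}\qquad(1\le i\le t).$$
The array $Y$ satisfies the same relation with $\le$. Both arrays obey the boundary conditions $Y_{0,t}=0$ and $Y_{i,i-1}=Y_{i-1,i-1}$. Induction thus gives $\hat Y_{i,t}\ge Y_{i,t}$ for $i\le t$.

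In particular, $\hat Y_{i,e_i}\ge D_i$. No group is assigned more slots than it has flights, so every group is fully assigned by its deadline, and (1) holds. Finally, no backlog in (5) increases, and those with $m=K$ remain equal to $A_t$. Hence the cost does not increase. ■

**Theorem 2.** *On an ordered tree, for every feasible solution $(X,A)$ there is an integer feasible solution of no greater cost.*

*Proof:*

**1) Normalization.** Suppose that $K\ge1$ and $g_K-g_{K-1}>a$. For every $q$ and every $i\le T-K$, move the amount $X^q_{i,i+K}$ to slot $i+K-1$, and add the same amount to $A^q_{i+K-1}$. This preserves (1)–(3), does not increase the cost, and allows $K$ to be lowered by one. Solutions for the lower $K$ remain feasible for the original one. It may therefore be assumed that all the weights in (5), including $w_K$, are non-negative.

**2) Rounding.** Draw one $\theta$ uniformly from $[0,1)$ and write $\langle x\rangle=\lfloor x+\theta\rfloor$. This map is non-decreasing, fixes the integers, commutes with adding an integer, and satisfies $\mathbb E\langle x\rangle=x$. Define
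$$
L^q_t=\max_{p\ge q,\ 0\le s\le t}\big\langle U^p_{r_p,s}\big\rangle,\qquad S_t=\max\{D_{k_t},\,L^1_t\}.\tag{6}
$$
These integers vanish at $t=0$ and are non-decreasing in $t$. They satisfy
$$L^q_t-L^q_{t-1}\le c^q_t,\qquad L^q_t\le S_t\le D_t.\tag{7}$$
The first inequality follows from (4) and (O1), and the last from $U^p_{i,s}\le D_s$ and $k_t\le t$.

**3) Integer solution.** Number the flights $f=1,\dots,D_T$ in scheduled order. In scenario $q$, call the flights of groups $\le r_q$ *committed* and the others *free*.

- A committed flight $f$ receives as its slot the first $t$ with $f\le S_t$. It lands in the first period $t$ with $f\le L^q_t$.
- In each period $t$, the remaining capacity is used to land free flights of groups $\le t$ that have not yet landed, lowest numbers first. The slot of a free flight is its landing period or its deadline, whichever is earlier.

A flight that has not landed by period $T$ is given landing period $\infty$, since the model permits a final queue. Let $\hat X$ count the slots assigned, and let $\hat A_t$ count the flights with slot at most $t$ that land after $t$.

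Since $D_{k_t}\le S_t\le D_t$, each committed flight has a slot between its scheduled period and its deadline. The same holds for free flights by construction, so (1) holds. By (7), no flight lands before its slot and at most $c^q_t$ flights land in period $t$, so (2) holds. The slots of committed flights do not depend on $q$, so (3) holds by (O2). Thus $(\hat X,\hat A)$ is integer and feasible.

**4) Cost.** Fix $q$ and $t$, and write $r=r_q$. It will be shown that
$$\mathbb E\,\hat W_{i,t}\le W_{i,t}\qquad\text{for all } i\le t.\tag{8}$$
Both sides are constant in $i$ for $i\le k_t$, so assume $i\ge k_t$. A free flight joins the airborne queue only at its deadline. Hence *every free flight in the queue at the end of period $t$ belongs to a group $\le i$.*

*Case i: $i\le r$.* Every flight $f$ counted by $\hat W_{i,t}$ is then committed and has not landed, and
$$L^q_t<f\le\max\{D_i,S_t\}.$$
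Put $V=Y^q_{r,t}$. For $p<q$ and $s\le t$, (O2) and (3) give
$$U^p_{r_p,s}\le Y^p_{r_p,s}=Y^q_{r_p,s}\le V.$$
By (6), therefore, $S_t\le\max\{D_i,\langle V\rangle,L^q_t\}$. Also by (6), $L^q_t\ge\langle V-A_t\rangle$. So every counted flight satisfies
$$\langle V-A_t\rangle<f\le\langle\max\{D_i,V\}\rangle.$$
The expected number of integers in this range is $A_t+(D_i-V)^+$. This is at most $A_t+D_i-Y_{i,t}=W_{i,t}$, because $Y_{i,t}\le\min\{D_i,V\}$.

*Case ii: $i>r$.* The whole queue now belongs to groups $\le i$. Hence $\hat W_{i,t}=D_i-Z_t$, where $Z_s$ is the number of flights of groups $\le i$ that land by period $s$. It suffices to show that $Z_s\ge\langle U_{i,s}\rangle$ for all $s$, since taking expectations at $s=t$ then gives (8).

The proof is by induction on $s$, both sides being zero at $s=0$. Let $F_s$ be the number of free flights in groups $\le\min(i,s)$. If one of these has not landed by period $s$, then the full capacity of that period went to groups $\le i$. By (4),
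$$Z_s=Z_{s-1}+c_s\ge\langle U_{i,s-1}\rangle+c_s\ge\langle U_{i,s}\rangle.$$
If all of them have landed, then
$$Z_s=\min\{D_r,L^q_s\}+F_s\ge\langle U_{r,s}\rangle+F_s\ge\langle U_{i,s}\rangle,$$
using (6), $U_{r,s}\le D_r$ and $Y_{i,s}-Y_{r,s}\le F_s$.

This proves (8). By (5), the mean cost of $(\hat X,\hat A)$ over $\theta$ is at most the cost of $(X,A)$ in every scenario. Weighting by $\pi_q$ shows that some $\theta$ gives an integer feasible solution of no greater cost. ■
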